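# Changing a Correlation Matrix One Entry at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $C$ be a correlation matrix of order $n$. A *move* changes one symmetric pair of off-diagonal entries of $C$ within its positive semidefinite interval. The pairs of matrices that can be joined by moves are determined. For $n\geqslant3$ and $0<\varepsilon<1$, the worst-case number of moves needed to bring a matrix with least eigenvalue at least $\varepsilon$ to the identity is shown to be $n^2(1+\log n\,\log(1/\varepsilon))$, up to absolute constant factors. An equicorrelation matrix is a worst case, and a sequence of moves attaining the upper bound is constructed.

## 1. INTRODUCTION

Let $C$ be a correlation matrix, that is, a positive semidefinite $(n,n)$-matrix with unit diagonal, and let $E_{ij}=e_ie_j'+e_je_i'$ for $i\ne j$. Since $E_{ij}$ has rank two, the formulas of Caron and Gould [1] give the interval $[\underline t,\bar t]$ on which $C+tE_{ij}$ is positive semidefinite. Call the replacement of $C$ by such a matrix a *move*, and call a sequence of moves a *walk*. Let $d(C,\hat C)\leqslant\infty$ be the least number of moves in a walk from $C$ to $\hat C$. The question considered here is when this number is finite, and how large it can be.

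Finiteness is settled in Theorem 3.1. The main result concerns size. Let $J$ be the matrix of ones, and put $J_\varepsilon=(1-\varepsilon)J+\varepsilon I$.

**THEOREM 1.1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\geqslant3$ and $0<\varepsilon<1$,*

$$c_1n^2\Big(1+\log n\,\log\frac1\varepsilon\Big)\leqslant d(J_\varepsilon,I)\leqslant c_2n^2\Big(1+\log n\,\log\frac1\varepsilon\Big).$$

*Moreover, $d(C,I)\leqslant d(J_\varepsilon,I)$ for every correlation matrix $C$ whose least eigenvalue is at least $\varepsilon$.*

Thus, even to turn the correlations $\frac12$ into zeros, the average entry must be changed on the order of $\log n$ times, and that many changes suffice. For fixed $\varepsilon$, counting entries gives only a lower bound of order $n^2$, and following a straight line with steps justified by diagonal dominance gives an upper bound of order $n^3$. (Note: If the diagonal may also be changed, then $\binom n2+2n$ changes always suffice. One raises the diagonal to $n$, changes the other entries, and lowers the diagonal again.)

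Walks occur whenever correlations are revised one at a time, as in the Gibbs sampler of Barnard, McCulloch, and Meng [2]. The lower bound holds for every order of the entries and every rule for choosing the steps.

Earlier work on the interval concerns a single step. Väliaho [3] treats pencils of arbitrary rank, and Alfakih [4, 5] determines which entries of a Euclidean distance matrix can be changed, and by how much. Polynomial mixing bounds are known for random coordinate moves in general convex bodies [6–8]. No earlier study of $d$ appears to exist. The factor $\log n$ is related to the norm of the triangular projection, estimated by Kwapień and Pełczyński [9]. That estimate concerns a fixed system of vectors, and the main difficulty here is that a walk can alter the vectors as it proceeds.

Preliminary lemmas are collected in Section 2, and the reachable matrices are found in Section 3. The lower bound is derived in Section 4. Section 5 constructs a short walk.

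## 2. BACKGROUND AND PRELIMINARY LEMMAS

Moves are reversible, so $d$ is symmetric. Throughout, $c$ denotes a positive absolute constant that may change from one occurrence to the next.

Let $z_1,\dots,z_n$ be the rows of a matrix whose columns span the null space of $C$. The first lemma is a special case of [1, Table 1]. Its analogue for distance matrices is [4, Theorem 3.2].

**LEMMA 2.1.** *The interval of $C+tE_{ij}$ differs from $\{0\}$ if and only if $z_i=z_j=0$, or $z_i$ and $z_j$ are nonzero and proportional.*

*Proof.* Write $E_{ij}=uu'-vv'$ with $u=(e_i+e_j)/\sqrt2$ and $v=(e_i-e_j)/\sqrt2$. By [1], the interval is $\{0\}$ exactly when neither $u$ nor $v$ is in the range of $C$, and the equation $Cx+\alpha u=v$ either has no solution or has one with $\alpha^2=1$. Now $u$ is in the range if and only if $z_i+z_j=0$, and $v$ is in the range if and only if $z_i-z_j=0$. The equation is solvable if and only if $z_i-z_j=\alpha(z_i+z_j)$ for some $\alpha$. Hence the interval is $\{0\}$ exactly when $z_i,z_j$ are independent or just one of them is zero. ∎

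**LEMMA 2.2.** *Let $0<\varepsilon,\varepsilon_1<1$.*

(i) *If the least eigenvalue of $C$ is at least $\varepsilon$, then $d(C,I)\leqslant d(J_\varepsilon,I)$.*

(ii) $d(J_{\varepsilon\varepsilon_1},I)\leqslant d(J_\varepsilon,I)+d(J_{\varepsilon_1},I)$.

*Proof.* The matrix $(C-\varepsilon I)/(1-\varepsilon)$ is a correlation matrix. By the Schur product theorem, entrywise multiplication by it takes walks to walks. It takes $J_\varepsilon$ to $C$ and fixes $I$, which proves (i). The map $X\mapsto(1-\varepsilon)J+\varepsilon X$ also takes walks to walks. It takes $I$ to $J_\varepsilon$ and $J_{\varepsilon_1}$ to $J_{\varepsilon\varepsilon_1}$, which proves (ii). ∎

## 3. THE REACHABLE MATRICES

Call a set $K$ of indices *locked* for $C$ if, for every $i\in K$ and every $j\neq i$, some null vector $x$ of $C$ is supported in $K$ and has $x_i\ne0=x_j$. A union of locked sets is locked, so there is a largest one, $K(C)$, which may be empty.

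**THEOREM 3.1.** *Correlation matrices $C$ and $\hat C$ are joined by a walk if and only if $K(C)=K(\hat C)$ and their rows indexed by this set agree. In particular, $d(C,I)<\infty$ if and only if $K(C)$ is empty.*

*Proof.* Let $K=K(C)$. If $i\in K$ and $j\ne i$, then $z_i$ is not a multiple of $z_j$. By Lemma 2.1, no move changes a row indexed by $K$. Null vectors supported in $K$ therefore remain null vectors, and $K$ remains locked. Since moves are reversible, the conditions are necessary.

For the converse, suppose that some $z_i,z_j$ are nonzero and proportional, and move to an interior point of the corresponding interval. The new null space is the intersection of the null spaces along the interval, namely $\{x\mid Cx=0,\ x_i=x_j=0\}$, and it is smaller than the old one. After at most $n$ such moves no such pair remains. The set $\{i\mid z_i\ne0\}$ is then locked and contains every locked set, so it equals $K$. The null space is now

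$$\mathcal N=\{x\mid x\text{ is supported in }K,\ Cx=0\},$$

which depends only on the rows indexed by $K$.

Thus both $C$ and $\hat C$ can be joined to the set of correlation matrices having these rows and null space exactly $\mathcal N$. This set is convex. It is also open with respect to the off-diagonal entries $(i,j)$ with $i,j\notin K$, since changing those entries keeps $\mathcal N$ in the null space. Any two points of an open convex set are joined within it by finitely many segments parallel to the axes. ∎

For example, every index is locked for $J$ when $n\geqslant3$, so no entry of $J$ can be changed.

## 4. THE LOWER BOUND

The bound is derived from an inequality for slightly more general sequences. A *weak walk* of order $N$ is a sequence $X_0,\dots,X_T$ of symmetric $(N,N)$-matrices, with unit diagonal and entries in $[-1,1]$, that has the following two properties.

- Each $X_s-X_{s-1}$ is a multiple of some $E_{ij}$. Move $s$ is then said to be *on* $\{i,j\}$ and to *involve* $i$ and $j$.
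- The principal submatrix of $X_s$ on the indices alive at $s$ is positive semidefinite. An index is *alive* at $s$ if it is involved in some move $s_1\leqslant s$ and in some move $s_2\geqslant s$.

**THEOREM 4.1.** *If $m>1$ and a weak walk of order $N$ has $T\leqslant m^4$ moves, then*

$$\sum_{i<j}\big|(X_T-X_0)_{ij}\big|\leqslant c\Big(\frac T{\log m}+Nm\Big).$$

The left side is at most $2T$, so $L=\log_2m$ may be assumed to exceed any required absolute constant.

Moves that quickly cancel must be discounted. For $h>0$, call two successive moves on $\{i,j\}$ *linked* if fewer than $2^h$ of the moves between them involve $i$ or $j$. An *$h$-run* is a maximal chain of linked moves, possibly a single move. Let $\tau(R)\in[-2,2]$ be the net change of the entry over the run $R$, and put

$$V(h)=\sum_R|\tau(R)|,$$

where the sum is over all $h$-runs. Runs merge as $h$ increases. Hence $V$ is nonincreasing, is at most $2T$, and is at least the left side in Theorem 4.1.

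Fix the constants $\kappa=6^{-9}$, $\delta=\kappa^2/8$, and $q=16/\kappa^2$. Given $\Lambda,\beta>0$, call an $h$-run $R$ *isolated* if $|\tau(R)|\geqslant\beta$ and the other $h$-runs in the same $(h+\Lambda)$-run have $\sum|\tau|\leqslant\delta\beta$. An $(h+\Lambda)$-run contains at most one isolated run.

**LEMMA 4.2.** *Let $h+\Lambda\leqslant L/2$ and $1/L\leqslant\beta\leqslant2$, and put $M=V(h)+T/L$. The number $\nu$ of isolated $h$-runs satisfies*

$$\beta\nu\leqslant\frac{cM}{\Lambda}\sqrt{\frac L\beta}+cNm^{2/3}.$$

The proof pairs each row with Haar functions on many scales, in the spirit of Petermichl's dyadic model of the Hilbert transform [10]. On each scale, an entry $(i,j)$ is tested in row $i$ only if row $j$ is not changing much faster.

*Proof.* Since $\beta\nu\leqslant M$, it may be assumed that $\Lambda>\sqrt L$.

### *Step 1: Clocks*

Let $Y_s$ be obtained from $X_0$ by adding $\tau(R)$ to the appropriate pair of entries for each $h$-run $R$ whose last move is at most $s$. If $(X_s)_{ij}\ne(Y_s)_{ij}$, then the next move on $\{i,j\}$ is among the next $2^{h+1}$ moves involving $i$. Therefore

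$$\sum_j|(X_s-Y_s)_{ij}|\leqslant2^{h+2}.\tag{1}$$

Give each move a half-open time interval, its *slot*. The slot has length $1/L+|\tau(R)|$ if the move is the last of an $h$-run $R$, and length $1/L$ otherwise. Laid end to end in order, the slots fill $[0,M)$. For $t$ in slot $s$, write $X(t)=X_s$ and $Y(t)=Y_s$.

Let $\mu_i$ be Lebesgue measure restricted to the slots of the moves involving $i$, and let $M_i$ be its total mass. Then $\sum_iM_i=2M$. Over an interval $H$, row $j$ of $Y$ changes by at most $\mu_j(H)+2$ in the 1-norm. With $B_0=2^{h+4}$, it follows from (1) that

$$\sum_l|X_{jl}(t_1)-X_{jl}(t_2)|\leqslant\mu_j(H)+B_0\qquad(t_1,t_2\in H).\tag{2}$$

### *Step 2: Blocks*

Put

$$A=\sqrt{\beta L}\geqslant1,\qquad\lambda=\Big\lfloor\frac\Lambda{2\log_2q}\Big\rfloor\geqslant c\Lambda,\qquad B_\ell=q^\ell B_0.$$

For each $i$, cut the time axis, from the first slot involving $i$ onward, into consecutive half-open intervals of $\mu_i$-measure $B_\lambda$, ignoring the remainder. These are the *$i$-blocks* of level $\lambda$. For $\ell\geqslant1$, cut each $i$-block of level $\ell$ into $q$ *children* of level $\ell-1$, each of $\mu_i$-measure $B_{\ell-1}$. Sums over blocks will include only the levels $1,\dots,\lambda$.

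For each isolated run, take the first $\beta$ units of its last slot. These pieces have total length $\beta\nu$. Discard a point $t$ if $\mu_j([0,t))$ or $\mu_j([t,M))$ is at most $AB_\lambda$ for either index $j$ of its move. Call what remains $S$, and write $|S|$ for its length. Since $B_\lambda\leqslant16\sqrt m$,

$$\beta\nu\leqslant|S|+2NAB_\lambda\leqslant|S|+cNm^{2/3}.$$

It is therefore enough to prove that

$$\lambda|S|\leqslant cM\sqrt{L/\beta}.\tag{3}$$

Let $t\in S$ belong to a move on $\{i,j\}$. It lies in an $i$-block and a $j$-block of every level. Call $t$ *good* for an $i$-block $H$ containing it if $\mu_j(H)\leqslant A\mu_i(H)$. In that case:

(a) The index $j$ is alive throughout $H$, because $\mu_j$ has mass on both sides of $H$.

(b) Row $j$ of $X$ changes by at most $2A\mu_i(H)$ in the 1-norm between any two points of $H$, by (2).

(c) All moves on $\{i,j\}$ whose slots meet $H$ lie in one $(h+\Lambda)$-run. Indeed, at most $L(1+A)B_\lambda+2$ slots involving $i$ or $j$ meet $H$. This is less than $2^{h+\Lambda}$, because $B_\lambda\leqslant2^{h+4+\Lambda/2}$ and $\Lambda>\sqrt L$.

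Let $G_H$ be the set of points that are good for $H$. Let $\Gamma_i=\sum|G_H|$, summed over the $i$-blocks, and let $\Gamma=\sum_i\Gamma_i$.

### *Step 3: Most points are good for one of their two blocks*

Let $3H$ be the interval concentric with $H$ and three times as long. Call a $j$-block $H$ *bad* if $\mu_j(3H)>A\mu_j(H)$. If neither of the two blocks of level $\ell$ belonging to $t\in S$ is bad, then $t$ is good for the shorter one, since that one lies in the triple of the longer.

To estimate the bad blocks, fix $j$ and integers $g,a$. Consider the bad $j$-blocks with length in $[2^g,2^{g+1})$ and left endpoint in $[a2^g,(a+1)2^g)$. There is at most one of each level, and their triples lie in $W=[(a-2)2^g,(a+5)2^g)$. Each has measure less than $\mu_j(W)/A$. Their measures are distinct terms of a geometric progression, so they total at most $2\mu_j(W)/A$. Summing over $a$ and $j$ gives $28M/A$.

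Block lengths lie between $1$ and $M\leqslant3m^4$, so at most $cL$ values of $g$ occur. Thus

$$\Gamma\geqslant\lambda|S|-cML/A.$$

Since $L/A=\sqrt{L/\beta}$, either (3) holds or

$$\Gamma\geqslant\lambda|S|/2.\tag{4}$$

Assume (4) from now on.

### *Step 4: Test vectors*

Fix $i$, write $\mu=\mu_i$, and let $H$ range over the $i$-blocks. If $t\in S$ belongs to an isolated run $R$ on $\{i,j\}$, put $w(t)=(\beta/\tau(R))e_j$. Put $w(t)=0$ elsewhere. The *type* of such a point is the set of levels at which it is good for its $i$-block.

Let $\psi_H$ be $-1$ on the first $q/2$ children of $H$, $+1$ on the others, and $0$ outside $H$. The $\psi_H$ are mutually orthogonal in $L^2(\mu)$. The function

$$\Psi_H(t)=\frac1{\mu(H)}\int_t^\infty\psi_H\,d\mu$$

vanishes outside $H$. Inside $H$ it equals $\min(x,1-x)$, where $x$ is the fraction of $\mu(H)$ lying to the left of $t$. On each child, let $\bar\Psi_H$ be the value of $\Psi_H$ at the left endpoint of that child. Then $|\bar\Psi_H-\Psi_H|\leqslant1/q$. The values of $\bar\Psi_H$ are multiples of $1/q$, and each is taken on at most two children.

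For $t\in G_H$, let $\phi_H(t)$ be $\bar\Psi_H(t)$ minus the mean of $\bar\Psi_H$ over the points of $H$ having the same type as $t$. Put $\phi_H=0$ elsewhere. Then $|\phi_H|\leqslant1$ and $\int\phi_H\bar\Psi_H\,d\mu=\int\phi_H^2\,d\mu$. The $\phi_H$ are also mutually orthogonal. Indeed, on the points of one type in $H$, the function $\phi_H$ has integral zero, while the function of any larger block is constant.

Define

$$u_H=\frac1{\mu(H)}\int\phi_Hw\,d\mu,\qquad g_i=\sum_H\int\psi_H(t)\,e_i'X(t)u_H\,d\mu(t).$$

By (c), each coordinate of $u_H$ receives a contribution from at most one isolated run. Hence

$$\|u_H\|_\infty\leqslant\beta/\mu(H),\qquad\|u_H\|_1\leqslant|G_H|/\mu(H).\tag{5}$$

A lower bound for $\sum_ig_i$ is now derived. Let $t\in G_H$ belong to the run $R$ on $\{i,j\}$. Then

$$\frac1{\mu(H)}\int\psi_HY_{ij}\,d\mu=\sum_{R^*}\tau(R^*)\Psi_H(t_{R^*}),$$

where $R^*$ ranges over the $h$-runs on $\{i,j\}$ and $t_{R^*}$ is the start of the last slot of $R^*$. By (c) and isolation, the terms with $R^*\neq R$ total at most $\delta\beta$ in absolute value. Also $|\Psi_H(t_R)-\Psi_H(t)|\leqslant\beta/\mu(H)\leqslant1/q$. The sum is therefore $\tau(R)(\bar\Psi_H(t)+\xi)$ with $|\xi|\leqslant\delta+2/q=\kappa^2/4$. Multiplying by $\phi_H(t)\beta/\tau(R)$ and integrating gives

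$$\int\psi_H\,e_i'Yu_H\,d\mu\geqslant\beta\int\phi_H^2\,d\mu-\frac{\beta\kappa^2}4|G_H|.\tag{6}$$

By (1) and (5), replacing $Y$ by $X$ changes the left side by at most $B_0/2$. Over all $i$-blocks these changes total at most $M_i$.

Call a level *flat* at $t$ if $t\in G_H$ and $|\phi_H(t)|<\kappa$, where $H$ is the block of that level containing $t$. For a given type, this confines $t$ to at most $2(2\kappa q+1)\leqslant6\kappa q$ of the $q$ children of $H$. The points with a given type and a given set of $f$ flat levels thus have measure at most $(6\kappa)^fM_i$. There are $3^\lambda$ choices for the type and the set together. Consequently, the points with at least $\lambda/8$ flat levels have measure at most

$$3^\lambda(6\kappa)^{\lambda/8}M_i=2^{-\lambda}M_i.$$

It follows that

$$\sum_H\int\phi_H^2\,d\mu\geqslant\kappa^2\Big(\Gamma_i-\frac\lambda8\mu_i(S)-M_i\Big).$$

Now sum over $i$, using $\sum_i\mu_i(S)=2|S|$ together with (4) and (6). The result is

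$$\sum_ig_i\geqslant\frac{\beta\kappa^2}4\Gamma-3M.\tag{7}$$

### *Step 5: Positive semidefiniteness*

Fix $i$ again. Let $X_H$ be the value of $X$ at the left endpoint of $H$, and put

$$\Sigma=\sum_H\mu(H)\,u_H'X_Hu_H.$$

Each term is nonnegative by (a). If $t\in H\subseteq H^*$, then (b) and (5) give

$$|u_{H^*}'(X(t)-X_H)u_H|\leqslant2A\beta|G_H|/\mu(H^*).\tag{8}$$

Let $b(t)=\sum_Hf_H(t)u_H$, where $f$ is either $\phi$ or $\psi$, and expand $\int b'Xb\,d\mu$. Only nested pairs of blocks contribute. In each such term replace $X(t)$ by $X_H$, where $H$ is the smaller block. The cross terms then vanish by orthogonality, and the diagonal terms total at most $\Sigma$. Since $\sum_{H^*\supseteq H}\mu(H)/\mu(H^*)\leqslant2$, the errors can be summed by (8), giving

$$\int b'Xb\,d\mu\leqslant\Sigma+8A\beta\Gamma_i.\tag{9}$$

For $t$ in a slot involving $i$, the vectors $e_i$, $w(t)$, and $b(t)$ are supported on alive indices. The form $X(t)$ is therefore nonnegative on their span. This fact is used twice.

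First take $f=\phi$. For $t\in G_H$, (b) and (5) give $|w(t)'(X(t)-X_H)u_H|\leqslant2A\beta$. Hence $\int w'Xb\,d\mu\geqslant\Sigma-2A\beta\Gamma_i$. Expanding $\int(w-b)'X(w-b)\,d\mu\geqslant0$ and using (9) yields

$$\Sigma\leqslant M_i+12A\beta\Gamma_i.$$

Next take $f=\psi$ and $\alpha>0$. Expanding $\int(\alpha e_i-b)'X(\alpha e_i-b)\,d\mu\geqslant0$ yields

$$2\alpha g_i\leqslant\alpha^2M_i+\Sigma+8A\beta\Gamma_i\leqslant(\alpha^2+1)M_i+20A\beta\Gamma_i.$$

Set $\alpha=80A/\kappa^2$, sum over $i$, and apply (7). Then

$$40A\beta\Gamma\leqslant cA^2M+20A\beta\Gamma.$$

Thus $\Gamma\leqslant cAM/\beta=cM\sqrt{L/\beta}$, and (3) follows from (4). ∎

*Proof of Theorem 4.1.* Let $0<h\leqslant L/6$. With absolute constants $0<\eta\leqslant1\leqslant\omega$ to be chosen below, put

$$\beta_a=2^a\omega L/h^2,\qquad\Lambda_a=\eta h2^{-a/4},\qquad a=0,1,\dots.$$

Only the $a$ with $\beta_a\leqslant2$ are needed. Since $\beta_0\geqslant1/L$, there are at most $\log_2L+2$ of them. For $x\in[h,2h]$, let $n_a(x)$ be the number of $x$-runs with $|\tau|\geqslant\beta_a$. Then

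$$V(2h)\leqslant V(x)\leqslant\beta_0T+\sum_a\beta_an_a(x).\tag{10}$$

Let $F_a(x)=\sum_R\min(|\tau(R)|,\beta_a)$, summed over the $x$-runs. This function is nonincreasing and at most $V(x)$.

Consider an $(x+\Lambda_a)$-run containing $r\geqslant1$ of the runs counted by $n_a(x)$. Its contribution to $F_a(x)-F_a(x+\Lambda_a)$ is at least $(r-1)\beta_a$ plus the sum of $|\tau|$ over its remaining $x$-runs. This is at least $r\delta\beta_a$, unless $r=1$ and that run is isolated for the parameters $\Lambda_a,\beta_a$. Lemma 4.2 therefore gives

$$\beta_an_a(x)\leqslant\frac{F_a(x)-F_a(x+\Lambda_a)}\delta+\frac{c\,2^{-a/4}}{\eta\sqrt\omega}\Big(V(h)+\frac TL\Big)+cNm^{2/3}.$$

The average of $F_a(x)-F_a(x+\Lambda_a)$ over $[h,2h]$ is at most $\Lambda_aV(h)/h=\eta2^{-a/4}V(h)$. Averaging (10) thus gives

$$V(2h)\leqslant\frac{\omega LT}{h^2}+c\Big(\eta+\frac1{\eta\sqrt\omega}\Big)\Big(V(h)+\frac TL\Big)+cNm.$$

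Choose $\eta$ small and then $\omega$ large, so that

$$V(2h)\leqslant\tfrac18V(h)+c\,(LT/h^2+Nm).$$

An inequality of this kind can be iterated, as in [11]. Apply it with $h=2^{-k}L/6$ for $k=0,1,\dots$. Since $V$ is bounded,

$$V(L/3)\leqslant c\sum_{k\geqslant0}8^{-k}(4^kT/L+Nm)\leqslant c\,(T/L+Nm).\qquad∎$$

It remains to bring in $\varepsilon$. This is done with a quantity that measures relative changes of distances. For a positive definite correlation matrix $C$, put $D_{ij}=2-2C_{ij}$ and

$$\Phi(C)=\sum_{i<j<k}\log(D_{ij}+D_{ik}+D_{jk}).$$

**LEMMA 4.3.** *If $n\geqslant3$, a walk of at most $n^2$ moves through positive definite correlation matrices changes $\Phi$ by at most $cn^3/\log n$.*

*Proof.* Write $C$ as the Gram matrix of vectors $x_1,\dots,x_n$, so that $D_{ij}=\|x_i-x_j\|^2$. Fix $k$. The numbers

$$Z_{ij}=\frac{D_{ki}+D_{kj}-D_{ij}}{2\sqrt{D_{ki}D_{kj}}},\qquad i,j\ne k,$$

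form a correlation matrix, namely the Gram matrix of the unit vectors along the $x_i-x_k$. A move on $\{i,j\}$ with $i,j\neq k$ changes only that entry of $Z$. A move on $\{i,k\}$ changes only row and column $i$.

At each move on $\{i,k\}$, retire the index $i$ and replace it by a new copy. Form a matrix with unit diagonal indexed by all the copies, as follows. The entry for copies of $i$ and $j$ is $Z_{ij}$ while both are current, and it is extended as a constant before and after that period. It is zero if the two are never current together. Moves involving $k$ do not alter this matrix, and they are omitted. Alive copies are current, so the result is a weak walk $X^{(k)}$. Its order $N_k$ is $n-1$ plus the number of moves involving $k$, whence $\sum_kN_k\leqslant3n^2$.

Now take a triple $\{i,j,k\}$, and divide the sequence of moves on its three pairs into maximal strings on a single pair. During a string on $\{i,j\}$, the numbers $D_{ki}$ and $D_{kj}$ are constant. The term of $\Phi$ belonging to the triple therefore changes by at most

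$$\frac{|\Delta D_{ij}|}{D_{ki}+D_{kj}}\leqslant\frac{|\Delta D_{ij}|}{2\sqrt{D_{ki}D_{kj}}}=|\Delta Z_{ij}|.$$

The right side is the absolute net change of one entry of $X^{(k)}$, and different strings give different entries. Theorem 4.1 with $m=\sqrt n$ now bounds the change of $\Phi$ by

$$c\sum_k\Big(\frac{n^2}{\log n}+N_k\sqrt n\Big)\leqslant\frac{cn^3}{\log n}.\qquad∎$$

*Proof of the lower bound in Theorem 1.1.* Take a walk of $T$ moves from $J_\varepsilon$ to $I$. Every off-diagonal entry must change, so $T\geqslant\binom n2\geqslant n^2/3$. Replace each matrix $C$ of the walk by $(1-\gamma)C+\gamma I$, where $0<\gamma<1$. Apply Lemma 4.3 to $\lceil T/n^2\rceil\leqslant4T/n^2$ consecutive pieces, and let $\gamma\to0$. This gives

$$\binom n3\log\frac1\varepsilon=\Phi(I)-\Phi(J_\varepsilon)\leqslant\frac{cnT}{\log n}.$$

The two bounds on $T$ together prove the assertion. ∎

The endpoint $I$ plays no special role. For $\varepsilon<\frac12$, the same argument shows that at least $cn^2\log n\,\log(1/(2\varepsilon))$ moves are needed to pass from $J_\varepsilon$ to any matrix whose correlations are all at most $\frac12$.

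## 5. CONSTRUCTION OF A SHORT WALK

The walk below first creates temporary correlations within groups of every dyadic size, and afterwards removes them. They absorb the partial sums that arise as the entries are changed. The splitting of partial sums into dyadic pieces is the classical device of Rademacher and Menshov.

**LEMMA 5.1.** *If $k=\lceil\log_2n\rceil$ and $0<\theta\leqslant1/(2k+1)$, then $d(I,J_{1-\theta})\leqslant10n^2$.*

*Proof.* Principal submatrices of a walk form a walk. It is therefore enough to obtain the bound $\frac52n^2$ when $n=2^k$.

For $0\leqslant\ell\leqslant k$, divide the indices into consecutive *groups* of size $2^\ell$, and put $P_\ell=\sum_U1_U1_U'$, summed over these groups. Thus $P_0=I$ and $P_k=J$. Consider a correlation matrix

$$C=\sum_\ell p_\ell P_\ell,\qquad p_\ell\geqslant0,\qquad\sum_\ell p_\ell=1.$$

Suppose that $\ell<k$ and $p_0,\dots,p_\ell\geqslant2\theta$. It is claimed that weight $\theta$ can be transferred from $p_\ell$ to $p_{\ell+1}$ in $n2^{\ell-1}$ moves.

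The transfer adds $\theta$ to the $n2^{\ell-1}$ entries in the squares $U\times W$, where $U$ and $W$ are the first and second halves of a group of size $2^{\ell+1}$. Treat these squares one after another. Within a square, treat the four quadrants one after another, and continue recursively.

At any stage, the entries already raised form some complete squares of side $2^\ell$ and, for each $r<\ell$, at most three quadrants of one square of side $2^{r+1}$. Each group is a side of at most two of these pieces. Since

$$1_U1_W'+1_W1_U'\succeq-1_U1_U'-1_W1_W',$$

the current matrix is at least $C-2\theta(P_0+\dots+P_\ell)\succeq0$. This proves the claim.

Now start from $p_0=1$ and proceed in three stages.

1. For $\ell=1,\dots,k-1$ in turn, carry weight $\theta$ from level $0$ to level $\ell$ by successive transfers, and do so twice.
2. Carry weight $\theta$ from level $0$ to level $k$.
3. Reverse the moves of the first stage.

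In the first two stages, every intermediate level through which weight passes already holds $2\theta$. Also $p_0\geqslant1-(2k-1)\theta\geqslant2\theta$ throughout. The third stage is the reverse of the first stage performed with weight $\theta$ shifted from $p_0$ to $p_k$, for which the same inequalities hold. All the transfers are therefore allowed, and the final matrix is $(1-\theta)I+\theta J=J_{1-\theta}$.

Carrying weight to level $\ell$ takes fewer than $n2^{\ell-1}$ moves. The three stages thus take at most $n^2$, $n^2/2$, and $n^2$ moves, respectively. ∎

*Proof of the upper bound in Theorem 1.1.* With natural logarithms, put $r=\lceil(2k+1)\log(1/\varepsilon)\rceil$. Then $\theta=1-\varepsilon^{1/r}\leqslant1/(2k+1)$. Lemmas 2.2(ii) and 5.1 give

$$d(J_\varepsilon,I)\leqslant10n^2\Big\lceil\big(2\lceil\log_2n\rceil+1\big)\log\frac1\varepsilon\Big\rceil.$$

The last assertion of the theorem is Lemma 2.2(i). ∎

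The walk for a general $C$ is explicit. It is the walk just constructed for $J_\varepsilon$, multiplied entrywise by $(C-\varepsilon I)/(1-\varepsilon)$. The order in which its entries are visited depends only on $n$ and $\varepsilon$. The constant $c_1$ produced by Section 4 is very small, and the best constants in Theorem 1.1 have not been determined.
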